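# Universality and Sorted-ℓ₁ Inapproximability of Unrestricted Pattern Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that when the alphabet size is unrestricted, the pattern maximum likelihood (PML) distribution can carry the output of an arbitrary computation. Given a partial computable function whose values are finite rational distributions with boundedly many distinct probabilities, we construct one pattern for each input. Its PML distribution is almost entirely continuous if the function is undefined. Otherwise it is close to the function's value, with every symbol split into equally many equal parts. Consequently no algorithm approximates the PML distribution of every pattern within any fixed sorted total-variation distance below 1.**

## I. Introduction

Many properties of a source, such as its entropy and its support size, depend only on its multiset of probabilities. *Pattern maximum likelihood (PML)* [1] estimates this multiset by maximizing the probability of the sample's pattern of repetitions. It is consistent in sorted $\ell_1$ distance [2], and over bounded alphabets it is sample-optimal for several estimation tasks [3], [4].

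The PML distribution is hard to find, partly because its support can be much larger than the sample. It was determined for binary and uniform patterns in [1]. Acharya, Orlitsky, and Pan [5] bounded its support when a single symbol appears once, and used the bound to solve all ternary patterns and all but one pattern of length at most seven. The last one was solved in [6], which reached length 14 under two unproved assumptions. See also [7].

Later work turned to approximation. Efficient algorithms find distributions whose *likelihood* is within a subexponential factor of the maximum [8]. They do not guarantee that the distribution found resembles the PML distribution.

We ask what PML distributions can look like, and whether their shape can be found even roughly. We show that they can take essentially any shape, selected by an arbitrary computation. As a result no algorithm, however slow, achieves any nontrivial accuracy in sorted $\ell_1$ distance.

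The closest earlier results are the undecidability of inequalities between graph densities [9], between symmetric functions in several groups of variables [10], and between symmetric functions in one group, due to Debus and Schabert [11]. Our Lemma 5 uses the idea common to these works, of representing Diophantine unknowns by multiplicities. Those problems allow arbitrary signed coefficients. A pattern probability is a single monomial symmetric function and has no coefficients to choose. Most of our work goes into making it imitate an arbitrary polynomial near its global maximum. The complexity of evaluating monomial symmetric polynomials is studied in [12].

Our patterns are specially constructed, and their PML probabilities can be extremely small. We make no claim about typical samples or bounded alphabets.

## II. Notation

A pattern $\overline\psi$ has length $n$, and $\varphi_a$ of its symbols appear $a$ times. Symbols appearing once are *singletons*. As in [1], [5], a distribution is a list $P=(p_1\ge p_2\ge\cdots)$ of *atoms*, with *continuous part* $q=1-\sum p_i\ge0$. A *PML distribution* maximizes $P(\overline\psi)$. One always exists [1, Theorem 1].

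The *distance* between distributions is their sorted total variation,
$$d(P,P')=\tfrac12\Big(\sum|p_i-p_i'|+|q-q'|\Big)\in[0,1].$$
If $P'$ is discrete, this equals $1-\sum\min(p_i,p_i')$, and no other matching of atoms gives a smaller value. The *$\ell$-refinement* of a distribution splits each atom into $\ell$ equal parts.

A *configuration* $x$ is an unnormalized distribution, with total mass $|x|$. The pattern probability extends to configurations as
$$F(x)=\prod_a\varphi_a!\cdot[z^\varphi]\;e^{qz_1}\prod_i\Big(1+\sum_az_ax_i^a\Big),$$
a sum over assignments of the symbols to distinct atoms, where singletons may also go to the continuous part. Since $F$ is homogeneous of degree $n$, the maximizers of $Z(x)=e^{-|x|}F(x)$ are the PML distributions scaled by $n$.

We write $s_a(x)=\sum x_i^a$ for $a\ge2$, and $(m)_i$ for the falling factorial. The *height* of a rational number is the larger absolute value of its numerator and denominator. The height of a vector or polynomial is the largest height of its coefficients. The letters $c,C$ denote positive constants that may change.

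## III. Results

If at most one symbol appears once, the support bounds of [1], [5] make PML an optimization in finitely many variables, which quantifier elimination solves. With many singletons the situation is very different.

**Theorem 1:** Fix $\varepsilon>0$ and $r\ge1$. Let $f$ be a partial computable function from the integers $\iota\ge2$ to finite rational distributions with at most $r$ distinct probabilities. There is a computable sequence of patterns $\overline\psi_\iota$, of length $\iota^{O(1)}$, such that

1. if $f(\iota)$ is undefined, the PML distribution of $\overline\psi_\iota$ is unique and has continuous part at least $1-\varepsilon$;
2. if $f(\iota)$ is defined, every PML distribution of $\overline\psi_\iota$ is within distance $\varepsilon$ of a refinement of $f(\iota)$. ■

Any two distributions are within distance 1. No algorithm improves on this.

**Corollary 2:** For no $\varepsilon>0$ is there an algorithm that outputs, for every pattern, a distribution with finitely many rational atoms within distance $1-\varepsilon$ of some PML distribution. ■

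The support bound of [5] cannot be extended to all patterns, even for distributions that are nearly uniform.

**Corollary 3:** For every computable $g$ and $0<\varepsilon<1$, there are arbitrarily long patterns whose PML distributions are each within $\varepsilon$ of a uniform distribution over more than $g(n)$ symbols. ■

The difficulty remains if we ignore the alphabet size and ask only for the shape.

**Corollary 4:** Let $Q_0,Q_1$ be finite rational distributions and $\varepsilon>0$. No algorithm halts on all patterns and, for $i=0,1$, answers $i$ whenever every PML distribution is within $\varepsilon$ of a refinement of $Q_i$. ■

For example, let $Q_0=(1)$, and let $Q_1$ have $2^i$ atoms of size $2^{-i}/r$ for $1\le i\le r$. Every refinement of $Q_1$ is at distance at least $1-4/r$ from every uniform distribution. Hence nearly uniform PML distributions cannot be told apart from those almost as far from uniform as possible.

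## IV. Proofs

### A. Two lemmas

For an integer $t\ge2$ let $s=(s_2,\dots,s_t)$. A *target* is a polynomial $\Pi\in\mathbb Q[s]$ of degree below $2t$ with no constant term. Throughout, $B\ge10$ is a fixed integer.

**Lemma 5:** Suppose all values of $f$ have exactly $r$ distinct probabilities. There are $t$ and a computable sequence of targets $\Pi_\iota$ of height $\iota^{O(1)}$ such that:

(a) If a list $x$ has mass at most 2 and $\Pi_\iota(s(x))>0$, then $f(\iota)$ is defined, and a sublist of $x$ matches a refinement of $f(\iota)$ atom by atom, up to factors $1\pm4/B$.

(b) If $f(\iota)$ is defined, then for large $\ell$ there are finite lists $x^{(\ell)}$ of mass at most $1-1/B$, with atoms $O(1/\ell)$, such that $\ell^t\,\Pi_\iota(s(x^{(\ell)}))\to\infty$.

**Lemma 6:** For fixed $t$ and $B$, an algorithm maps each target $\Pi$ to a pattern whose length is polynomial in the height of $\Pi$, and to a distribution $P^*$ with continuous part at least $1-2/B$, such that:

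(a) Every PML distribution other than $P^*$ has a sublist $x$ of atoms with $\Pi(s(\alpha x))>0$ for some $\alpha\in[1,1+2/B]$.

(b) If $\Pi$ has lists as in Lemma 5(b), then $P^*$ is not a PML distribution.

**Proof of Theorem 1:** Taking an $r$-refinement, perturbing a few atoms and renormalizing, we may assume that there are exactly $r$ distinct probabilities. Apply Lemma 6 to $\Pi_\iota$. If $f(\iota)$ is undefined, parts (a) show that $P^*$ is the only PML distribution. Otherwise parts (b) exclude $P^*$, and parts (a) place every PML distribution within $O(1/B)$ of a refinement of $f(\iota)$. Take $B$ large. ■

**Proof of Corollaries 2–4:** Given an algorithm as in Corollary 2, let $k$ be the largest number of atoms that it outputs on a pattern of length at most $2^\iota$. Let $f(\iota)$ be uniform over more than $4k/\varepsilon$ symbols. All these outputs are at distance at least $1-\varepsilon/4$ from all refinements of $f(\iota)$. For large $\iota$ this contradicts Theorem 1 with accuracy $\varepsilon/2$.

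For Corollary 3, let $f(\iota)$ be uniform over $\iota+\max_{n\le2^\iota}g(n)$ symbols. No fixed pattern can serve for infinitely many $\iota$.

For Corollary 4, let $f$ equal $Q_0$ and $Q_1$ on two disjoint recursively enumerable sets that no computable set separates. ■

### B. Encoding the computation

**Proof of Lemma 5:** Every recursively enumerable relation is Diophantine [13]. Hence there is an integer polynomial $D(\iota,k,m,w)$ with the following property. For positive integer vectors $k,m$ of length $r$, it has a positive integer zero $w$ exactly when the $m_i$ are distinct and $f(\iota)$ consists of $k_i$ atoms of size $m_i/S$, where $S=\sum k_im_i$.

Collect the unknowns into a vector $\kappa=(\kappa_1,\dots,\kappa_r,\ell,k,m,w)$ of length $\bar r$. For $y\in\mathbb R^{\bar r}$ put
$$\Theta(\kappa,y)=D^2+\sum_{i\le r}(\kappa_i-\ell k_i)^2+\sum_{i\le r}\big(B\ell Sy_i-(B-2)m_i\big)^2.$$

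Let $y$ be a tuple of atoms of $x$ with distinct values. Let $L_i$ be the Lagrange polynomial that equals 1 at $y_i$ and vanishes at 0 and at the other $y_j$. Summing over the atoms $v$ of $x$, define
$$K_i=\sum_v\big(3L_i(v)^2-2L_i(v)^3\big),$$
$$E=\sum_{v,i}L_i(v)^2\Big((1-L_i(v))^2+(1-v/y_i)^2+\sum_{j\ne i}L_j(v)^2\Big).$$
Let $\kappa_i\ge1$ count the atoms with $L_i(v)>1/2$. For all real $L$,
$$|3L^2-2L^3-\mathbf 1_{L>1/2}|\le8L^2(1-L)^2,$$
so $|K_i-\kappa_i|\le8E$. Set
$$\Gamma(y)=\Theta(K,y)+\iota^CE\,(1+|K|^2)^C.$$
For a large fixed integer $C$ and $y_i\le2$, the mean value theorem shows that $\Gamma(y)<1$ implies $\Theta(\kappa,y)<1$ and $E<1/(100B^2)$. Then the integer terms of $\Theta$ vanish, and $y_i=(1\pm3/B)m_i/(\ell S)$ for $i\le r$. The sets counted by the $\kappa_i$ are disjoint, and their atoms are within a factor $1\pm1/(5B)$ of $y_i$. This is the conclusion of (a).

Let $V=\prod y_i\prod_{i<j}(y_i-y_j)$ and define
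$$\Pi_\iota=\sum_yV(y)^{2b}\Big(1-\prod_\sigma\Gamma(\sigma y)\Big).$$
The sum is over all $\bar r$-tuples of atoms, and the product is over all permutations. Choose $b$ so that $V^{2b-2}$ clears all denominators. Every summation variable then has exponent at least 2. Thus $\Pi_\iota$ is a polynomial in $s_2,s_3,\dots$ with no constant term, and its degree and number of variables are bounded independently of $\iota$. If it is positive, some $\Gamma(\sigma y)<1$, which proves (a).

For (b), fix a zero $(k,m,w)$ of $D$. Take $\ell k_i$ atoms of size $(1-2/B)m_i/(\ell S)$ for $i\le r$, and $\kappa_i$ atoms of size $i/\ell^2$ for $i>r$. The mass is $1-2/B+O(1/\ell)$. Tuples with a repeated value contribute zero, and every other tuple has a permutation with $\Gamma=0$. Hence $\Pi_\iota\ge c_\iota\ell^{-C'}$ with $C'$ independent of $\iota$. Take $t>C'$ large. ■

### C. A model with a flat maximum

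The rest of the paper proves Lemma 6. We first construct a function, with continuously adjustable parameters, whose global maximum is flat in $s$. Section D approximates it by pattern probabilities. Section E makes their Taylor coefficients exactly those required.

A list near a finite list $x^*$ consists of the atoms of $x^*$, displaced by a vector $\xi$, and of small atoms. From now on $s_a$ denotes the power sums of the small atoms, and $s_1$ their mass together with the continuous part. They contribute to $F$ the factor $\exp\sum_as_a\Lambda_a(z)$, where
$$\Lambda_a(z)=[y^a]\log\Big(1+\sum_bz_by^b\Big)=z_a+(\text{a polynomial in }z_1,\dots,z_{a-1}).$$
The *tail* $(s_a)_{a>t}$ is normed by $\sup|s_a|r_0^{-a}$, for a small fixed $r_0$. Actual lists satisfy $s_a\le s_2^{(a-t-1)/2}s_{t+1}$. Hence on such lists, uniformly over analytic functions $\Phi$ with a given bound on a given complex ball,
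$$\Phi(\xi,s,\text{tail})=\Phi(\xi,s,0)+\big(\partial_{s_{t+1}}\Phi(0)+o(1)\big)s_{t+1}\quad\text{as }(\xi,s)\to0.\tag{1}$$

A *jet* is a Taylor polynomial of degree below $2t$, taken with zero tail. Suppose $\Phi$ has negative definite Hessian in $\xi$. Subtract its constant term and its linear term in $\xi$, and maximize locally over $\xi$. Call the maximum $\Phi^{\rm red}(s)$ and the maximizer $\xi(s)$. Put
$$\mathcal J(\Phi)=\big(\nabla_\xi\Phi(0),\ \text{jet of }\Phi^{\rm red}\big).$$
This is a rational function of the jet of $\Phi$. By symmetry, we can and do compute it with equal atoms of $x^*$ displaced together.

Given a finite set $R$, counts $\varphi_a$ for $a\in R$, and a polynomial $u$, put $\beta_a(y)=y^a/a!$ and $\beta_*=u$, and define
$$G^u_j(x)=[z^\varphi z_*^j]\prod_ie^{-x_i}\Big(1+x_i+\sum_{a\in R\cup\{*\}}z_a\beta_a(x_i)\Big).$$
Write $\|x\|=\sum\min(x_i,x_i^2)$.

**Lemma 7:** There are a finite set $R\supset\{2,\dots,t\}$ of integers above 1, integers $a_1>a_0>\max R$, and distinct primes $y_1,\dots,y_{T+t}$ with the following property. Let $x^*$ have one atom at each $y_i$, $i\le T$, and $N$ atoms at each $y_i$, $i>T$. For infinitely many $N$ there are counts $\varphi_a$ and $j$, and a polynomial $u=\sum_{a_0<a\le a_1}u_ay^a$ with all $u_a>0$, such that:

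1. The numbers $\varphi_a$, $j$ and $h_0=T+tN-j-\sum_R\varphi_a$ are positive and of order $N$.
2. For some $c,c'>0$ and all $y\ge0$,
$$e^{-y}\Big(1+y+\tfrac12\sum_R\beta_a+e^{c'}u\Big)\le e^{-c\min(y,y^2)}.\tag{2}$$
3. Along any sequence with $G^u_{j'}(x)\ge G^u_j(x^*)-o(1)$, eventually $j'=j$ and $x$ is near $x^*$, with $(\xi,s)\to0$.
4. $\Phi=\log G^u_j$ has negative definite Hessian in $\xi$, and satisfies $\mathcal J(\Phi)=0$, $\partial_{s_{t+1}}\Phi<0$, and $\Phi^{\rm red}(s)\le-c_N|s|^{2t}$ near 0.
5. $\mathcal J(\Phi)$ depends on $u$ only through its jets at the $y_i$, and is a submersion of these jets.

**Proof:** *Step 1: the points.* Let $T=\binom{3t}t$. Call a subspace of $\mathbb R^T$ *rich* if, for each $l<2t$, the $l$th powers of the coordinates span its forms of degree $l$. A generic $t$-dimensional subspace is rich, and so are its subspaces and diagonal rescalings.

For distinct primes $y_i$, the vectors $((a-y_i)y_i^a)_{i\le T}$ with $a>t+1$ are Zariski dense, because distinct monomials in their entries have distinct exponential growth rates. So some set $R'$ of $T-t$ such exponents gives a matrix of full rank with rich kernel. Let $R=\{2,\dots,t\}\cup R'$ and $a_0=\max R+1$.

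With $R$ fixed, this property holds for generic $y$. For generic $y$ the matrix of derivatives, at $y_1,\dots,y_T$, of the $T$ functions $(1+y)e^{-y}$ and $\beta_ae^{-y}$, $a\in R$, is also nonsingular, as these derivatives are linearly independent. We may therefore take all the $y_i$ to be arbitrarily large primes with both properties.

Let
$$A_1=\prod_{i\le T}(1-y/y_i)^t\prod_{i>T}(1-y/y_i),$$
and let $A_2$ be the Taylor polynomial of $1/A_1$ of degree $a_0$. It has positive coefficients. Put
$$D=(A_1A_2)^2\sum_{2\le a\le a_0,\ a\notin R}y^a/a!.$$
We have $A_1A_2=1+O(y^{a_0+1})$, and $A_1A_2\to1$ coefficientwise as the $y_i$ grow. Thus $e^y-1-y-\sum_R\beta_a-D$ has zero coefficients up to degree $a_0$ and positive ones afterwards.

Truncate this series at a large degree $a_1$. Add the polynomial with exponents in $(a_0,a_0+2\deg A_1]$ that agrees with the discarded part at the zeros of $A_1^2$, with multiplicity. This correction tends to zero as $a_1$ grows, and has lower degree than $D$. The result $u^*$ therefore has positive coefficients, and with $g=1+y+\sum_R\beta_a+u^*$,
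$$W(y)=\log g(y)-y\le0\qquad(y\ge0).$$
Its only zeros are $0$, of order $t+1$; the $y_i$ with $i\le T$, of order $2t$; and the $y_i$ with $i>T$, of order 2. The function $W$ plays the role of Lindsay's gradient function [14]. Inequality (2) follows for all $u$ near $u^*$, by checking near 0, on compact intervals, and at infinity.

*Step 2: saddle-point estimates.* Let
$$U_y(\zeta)=\log\Big(1+y+\sum_ae^{\zeta_a}\beta_a(y)\Big)-y,\qquad L_{x,j}(\zeta)=\sum_iU_{x_i}(\zeta)-(\varphi,j)\cdot\zeta.$$
Then $G_j^u(x)$ is the average of $e^{L_{x,j}}$ over the imaginary torus, and is at most $e^{L_{x,j}(\zeta)}$ for real $\zeta$. For $u=u^*$, let
$$\gamma(y)=\nabla U_y(0),\qquad\gamma_0=1-\sum_a\gamma_a,\qquad\Sigma=\sum_{i>T}\nabla^2U_{y_i}(0)\succ0.$$
Now take $u=u^*+v/N$, where $v$ is bounded and has the exponents of $u^*$. Take counts with bounded offset $\mathbf o=(\varphi,j)-\sum_{x^*}\gamma$. This gives part 1.

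The function $L_{x^*,j}/N$ converges to one with a critical point at 0 and Hessian $\Sigma$. Uniformly over holomorphic $L$ near this limit on a small polydisc, the saddle-point formula evaluates the integral of $e^{NL}$ over a small imaginary ball as
$$(2\pi/N)^{T/2}\det(\nabla^2L(\zeta_L))^{-1/2}e^{NL(\zeta_L)}(1+O(1/N)),$$
where $\zeta_L$ is the critical point. By Cauchy's estimates, the logarithm of this formula may be differentiated in $L$. Let $\langle\cdot\rangle$ denote averaging over the ball against $e^{L_{x^*,j}}$. For $\|\Delta\|_\infty=o(N)$ we obtain
$$N\langle\Delta\rangle=N\Delta(0)+\bar\zeta\cdot\nabla\Delta(0)+\mathcal T\Delta+o(\|\Delta\|_\infty),\tag{3}$$
$$N\log\langle e^\Delta\rangle=N\langle\Delta\rangle-\tfrac12\nabla\Delta(0)^{\top}\Sigma^{-1}\nabla\Delta(0)+o(\|\Delta\|_\infty^2).\tag{4}$$
Here $\mathcal T$ is a fixed bounded linear functional, and $\bar\zeta/N$ is the critical point of $L_{x^*,j}$ to first order. The rest of the torus contributes at most $e^{L_{x,j}(0)-cN}$ whenever $N/2$ atoms lie near $y_{T+1}$, and is negligible below.

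The equation for $\bar\zeta$ is
$$\Sigma\bar\zeta+\sum_{i>T}(v/g)(y_i)\,(\mathbf e_*-\gamma(y_i))=\mathbf o.$$
Put $\alpha_i=(v/g+\bar\zeta\cdot\gamma)(y_i)$, $\bar\zeta_0=0$, and $\mathbf o_0=h_0-\sum_{x^*}\gamma_0$. The equation becomes
$$\mathbf o_a=\sum_{i>T}\gamma_a(y_i)(\bar\zeta_a-\alpha_i),\qquad a\in R\cup\{0\}.\tag{5}$$
By (3), uniformly on complex neighborhoods of 0 and of the $y_i$,
$$N(\langle U_y\rangle-W(y))=A(y)+o(1),\qquad A=v/g+\bar\zeta\cdot\gamma+\mathcal TU_y.$$

*Step 3: tuning.* We have $U_y=O(y^2)$, and $\gamma_a=y^a/a!+O(y^{a+1})$ for $a\in R$. Choose $\bar\zeta_2,\dots,\bar\zeta_t$ to make $A=O(y^{t+1})$. Choose $\bar\zeta_*$ to make $N\langle\zeta_*\rangle\to0$, and put $\alpha_i=-\mathcal TU_{y_i}$. Then (5) prescribes $\mathbf o_a$ for $a\in\{0,2,\dots,t\}$.

For these $a$ and $i>T$, the $t\times t$ matrix $(e^{y_i}\gamma_a(y_i))$ is rational, and is nonsingular by Descartes' rule. As $e$ is transcendental, the numbers $1$ and $\sum_{i>T}\gamma_a(y_i)$ are rationally independent. By Kronecker's theorem, integer counts attain the prescribed offsets in the limit along a sequence of $N$. Pass to a subsequence on which the other offsets converge too. Equation (5) determines the other $\bar\zeta_a$. Choose $v$ by Hermite interpolation so that the jets of $A$ at all $y_i$ vanish. This agrees with the choice of $\alpha_i$.

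Let $\Psi_N=N\log(G^u_{j'}(x)/G^u_j(x^*))$. Take $j'=j$, and displace $y_i$ by $b_i$ for $i\le T$ and by $\eta_i/N$ for $i>T$. Up to a constant, the jet of $\Psi_N$ converges, analytically in $v$, to that of
$$\sum_{i\le T}A(y_i+b_i)+\sum_{i>T}\Big(A'(y_i)\eta_i+\tfrac12W''(y_i)\eta_i^2\Big)+\sum_{a=2}^ts_a[y^a]A-\tfrac12\mu^\top\Sigma^{-1}\mu,$$
where $\mu$ is the limiting change in $\sum_x\gamma$.

At our $v$ the terms in $A$ vanish. By Step 1, the map $b\mapsto\mu$ is locally invertible. So the Hessian in $(b,\eta)$ is negative definite, the maximum is at $\eta=\mu=0$, and $\mathcal J=0$. The linear part of the maximizer $b(s)$ is injective. Its image is killed by the rows $R'$, so it is rich.

Now vary $v$ with $\mathbf o$ fixed. By (5), the $\alpha_i$ freely control $\bar\zeta_2,\dots,\bar\zeta_t$, and hence the coefficients $[y^a]A$ for $2\le a\le t$. The derivatives of $v$ freely control those of $A$ at the $y_i$. These variations control the linear terms in $\mathcal J$. For $2\le l<2t$, varying $A^{(l)}(y_i)$ changes the reduced function by a multiple of $b_i(s)^l$. By richness, $v\mapsto\mathcal J$ is a submersion.

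For large $N$, the implicit function theorem gives an $o(1)$ change of $v$ after which $\mathcal J(\Psi_N)=0$ exactly. With zero tail, $u$ does not enter the factor of the small atoms, so part 5 follows.

*Step 4: localization.* For each $N$ take any $(x,j')$ with $\Psi_N\ge-1/N$. By (2), $\|x\|+j'=O(N)$. Classify the atoms as small, near some $y_i$, or *stray*, using small fixed neighborhoods. Let $\Delta_i$ be the change in the number of atoms near $y_i$. Let $\eta$ now range over the unscaled displacements of the atoms near the $y_i$, $i>T$. Put
$$\mathcal W=-\sum_xW,\qquad\mu=\sum_x\gamma-\sum_{x^*}\gamma-(j'-j)\mathbf e_*,$$
$$\mathcal E=\sum|\eta|+s_{t+1}+\sum_{\rm stray}x_i,\qquad\mathcal D=1+|j'-j|+\sum|\Delta_i|+s_2+\mathcal E.$$
The orders of the zeros of $W$, with Cauchy–Schwarz and $\|x\|=O(N)$, give $\mathcal E\le C\sqrt{N\mathcal W}$. We claim that
$$\mathcal D\le C\big(1+|\mu|+\sqrt{N\mathcal W}\big).\tag{6}$$

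Some nonzero combination of $2t+1$ of the $\gamma_a$, $a\in R'$, has double zeros at the $t$ points $y_i$, $i>T$. By Descartes' rule it has no further positive zeros, so we may take it nonnegative. Summing it over $x$ bounds the number of atoms near $y_1,\dots,y_T$ by $C(1+|\mu|)$. Up to errors $O(\mathcal E)$, the coordinates $R'$ of $\mu$ then bound the remaining $\Delta_i$, through a generalized Vandermonde system. The coordinate $*$ bounds $j'-j$, and the coordinates $2,\dots,t$ bound $s$, through a triangular system. This proves (6).

We have $G_j^u(x^*)\ge N^{-C}$, whereas for real $|\zeta|\le1$,
$$\log G^u_{j'}(x)\le-\mathcal W+\zeta\cdot\mu+CN|\zeta|^2+C.$$
Hence $\mathcal W=O(\log N)$ and $|\mu|^2=O(N\log N)$, so $\mathcal D=o(N)$. The function $\Delta=L_{x,j'}-L_{x^*,j}$ has norm $O(\mathcal D)$, and (3), (4) give
$$\Psi_N\le-N\mathcal W-c|\mu|^2+C\mathcal D+o(\mathcal D^2).$$
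By (6), $N\mathcal W$, $\mu$ and $\mathcal D$ are bounded. In particular there are no stray atoms. By the tuning of $A$ and $\bar\zeta_*$, the same expansions now give
$$\Psi_N=-N\mathcal W-\tfrac12\mu^\top\Sigma^{-1}\mu+o(1).$$
So $N\mathcal W\to0$ and $\mu\to0$. A coordinate $a\in R'$ gives $\sum\Delta_iy_i^ae^{-y_i}\to0$. The $\Delta_i$ are bounded integers and $e$ is transcendental, so eventually they all vanish. It follows that $j'=j$, and that $b$, $N\sum\eta^2$ and $s$ tend to zero.

*Step 5: the local bound.* Use the norm $|\xi|^2=|b|^2+N\sum\eta^2$. Remove from $\Psi_N$ the terms $NW$ of the small atoms and of the $T$ single atoms. These terms have zero jet, and their sum is at most $-cN(|b|^{2t}+s_{t+1})$.

By (3) and (4), what remains is analytic and uniformly bounded on a fixed complex ball. It has $\mathcal J=0$. Its Hessian in $\xi$ is
$$N\sum W''\eta^2-\mu_1^\top\Sigma^{-1}\mu_1+o(|\xi|^2),$$
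where $\mu_1$ is the linear part of $\mu$, and is therefore uniformly negative definite. On a neighborhood independent of $N$,
$$\Psi_N\le-c|\xi-\xi(s)|^2+C(|s|^{2t}+s_{t+1})-cN(|b|^{2t}+s_{t+1}).$$
Since $|s|\le C|b(s)|\le C|b|+C|\xi-\xi(s)|$, for large $N$ and a smaller fixed neighborhood,
$$\Psi_N\le-c\big(|\xi-\xi(s)|^2+|s|^{2t}+s_{t+1}\big).$$
This holds for actual lists, and also for all real $s$ with zero tail. Finally, $\partial_{s_{t+1}}\Psi_N=-N/(t+1)!+O(1)$. With Step 4, parts 3 and 4 follow. ■

### D. From the model to patterns

Fix a model with $N$ large, and an integer $a_3\ge a_1$. Set $u_a=0$ for $a>a_1$. Constants may now depend on these choices, and an integer $\lambda$ tends to infinity.

Our patterns have three kinds of symbols:

- $\varphi_a$ *light* symbols of each multiplicity $a\in R$, as in the model;
- $M$ *heavy* symbols, with multiplicities in $(a_0,\lambda]$ that total $n_h$;
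- $H=BK\lambda$ singletons, where $K=M-j$.

Put $\kappa=Me^{-\lambda}$. The pattern is *$\delta$-admissible* if $\frac12<\kappa\lambda^{a_0}<2$, $\varphi_{\lambda-1}\le\lambda^{a_3+3}$, and
$$\Big|\frac{\varphi_a}{\kappa\lambda^a}-u_a\Big|<\delta\quad(a_0<a\le a_3),\qquad\varphi_a\le\lambda^{a_3-a_0}\quad(a_3<a\le\lambda-2).$$
Thus all but $\lambda^{O(1)}$ heavy symbols have multiplicity $\lambda$. We call these the *top* symbols. Note that $n=H+K\lambda+O(\lambda^C)$.

Let $\Phi_\psi(x)$ be the log-probability of the pattern under the distribution proportional to $x$ together with $K$ atoms of size $\lambda$. Put $\tau=(s_1-H)/\sqrt H$.

**Lemma 8:** The following hold uniformly over $\delta$-admissible patterns, as $\delta\to0$ and $\lambda\to\infty$.

(a) Up to an additive constant, $\Phi_\psi\to\Phi-\tau^2/(2B+2)$ on a fixed complex neighborhood of $x^*$, $\tau=0$.

(b) Every PML distribution is proportional to $K$ atoms of size $\lambda$ together with a configuration near $x^*$, with $(\xi,s,\tau)\to0$.

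**Proof:** (a) Let $\mathcal G(z)$ be $\exp\sum_{a\ge2}s_a\Lambda_a(z)$ times the factors $1+\sum z_ax_i^a$ of the displaced atoms of $x^*$. Expanding $F$ and dividing by $K!\,s_1^H\kappa^j\lambda^{n_h}$ gives
$$\sum_{\nu,i}[z^\nu]\mathcal G\cdot\frac{(H)_{\nu_1+i}}{s_1^{\nu_1+i}}\cdot\frac{\kappa^h\lambda^i}{i!\,(h-i)!}\prod_{a\in R}(\varphi_a)_{\nu_a}(\kappa\lambda^a)^{\varphi_a-\nu_a}\prod_{a>a_0}\frac{(\varphi_a)_{\nu_a}}{(\kappa\lambda^a)^{\nu_a}}.$$
Here $h=K-\sum_{a\ge2}(\varphi_a-\nu_a)$ atoms of size $\lambda$ receive no repeated symbol, and $i$ of them receive singletons.

For small $r_0$, the series $\mathcal G$ converges absolutely and boundedly at $z_a=2$ for $a\in R\cup\{1\}$ and $z_a=2\varphi_a/(\kappa\lambda^a)$ for heavy $a$. We may therefore pass to the limit termwise. Terms with $h>0$ or a missing light symbol disappear, since $\kappa\lambda^a\to0$ for $a<a_0$. So does the contribution of multiplicities above $a_3$. The limit is a constant times $G_j^ue^{X}$, where $X$ is the mass of the displaced atoms. Finally, $s_1^H(K\lambda+s_1+X)^{-n}$ is a constant times $\exp(-X-\tau^2/(2B+2)+o(1))$.

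(b) Let $x$ maximize $Z$. The terms of $F$ define a random assignment. If $\mu_i$ is the multiplicity assigned to atom $i$, the first- and second-order conditions are
$$\mathbb E\mu_i=x_i,\qquad\mathbb E\mu_i(\mu_i-1)\le x_i^2.\tag{7}$$
In particular $x_i\le\lambda$. Call an atom *large* if it is at least $0.9\lambda$. Let there be $K'=M-j'$ large atoms, and let $x^\circ$ list the others.

Once the repeated symbols are assigned, the singletons contribute
$$H!\,e^q\prod_{\rm free}(1+x_i)\cdot\Pr(X'=H),$$
where $X'$ is a sum of independent Poisson$(q)$ and Bernoulli$(x_i/(1+x_i))$ variables. Let $\Theta$ be $\sqrt{2\pi H}$ times the largest such probability. If $X'$ has variance $V$, its characteristic function has modulus at most $e^{-V(1-\cos\omega)}$. Hence $\Theta\le1+o(1)$ if always $V\ge H(1-o(1))$.

Suppose $x^\circ$ receives $i$ heavy symbols, $i'$ of them top symbols. The large atoms receive the remaining $m'$ repeated symbols, $l$ of them light. This leaves $h=K'-m'=i-j'-l$ large atoms free. Including their factors $e^{-x_i}$ and $1+x_i$, the large atoms contribute at most
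$$(1+\lambda)^h\,m'!\binom{m'+h}he^{-K'\lambda}\lambda^{n'}\,\Upsilon.$$
Here $n'$ is the total multiplicity of the $m'$ symbols, and $\Upsilon$ is the average over their assignments of $\prod\rho^{\mu}e^{\lambda(1-\rho)}$, where the large atoms have sizes $\lambda\rho$.

Let $L\le h+\lambda^{O(1)}$ large atoms lack a top symbol. Then $\Upsilon\le e^{\lambda L/10}$. Maclaurin's inequality and $\rho^{-\lambda}\le e^{\lambda/9}$ also give
$$\log\Upsilon\le\sum\Big(-\frac\lambda2(1-\rho)^2+\frac L{K'}(\rho^{-\lambda}-1)\Big)\le\frac{2\lambda e^{2\lambda/9}L^2}{K'}.$$
There are three cases.

- If $h\le e^{\lambda/5}$ and $K'\ge e^{0.7\lambda}$, then $\Upsilon\le1+o(1)$.
- If $K'<e^{0.7\lambda}$, then $i'\ge M/2$ and $\Upsilon\le e^{i'}$.
- If $h>e^{\lambda/5}$, then $\binom{m'+h}h\Upsilon\le e^{0.92\lambda h}\le M^h$.

Always $\binom{m'+h}h\le(2M)^h$ and $m'!\le M!\,(2M)^lM^{-i}e^{i^2/M}$, with $i^2/M\le2i'+o(1)$. So the large atoms contribute at most
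$$(1+o(1))\,M!\,e^{-M\lambda}\lambda^{n_h}\cdot e^{3i'}(4\kappa\lambda)^h\prod_{\text{light, on large atoms}}2\kappa\lambda^a\prod_{\text{heavy, on }x^\circ}(\kappa\lambda^a)^{-1}.$$

Let $\hat u=\sum_{a>a_0}\varphi_ay^a/(\kappa\lambda^a)$, with its top term multiplied by $e^3$. On $[0,0.9\lambda]$, its terms above degree $a_3$ contribute $o(1)y^2e^{-y/200}$ to $e^{-y}\hat u$. Hence (2) holds there for $\hat u$, with a smaller $c$. Summing over assignments, we obtain
$$Z(x)\le(1+o(1))\,Z_0\,\Theta\,\Big(G^{\hat u}_{j'}(x^\circ)+o(1)e^{-c(|j'|+\|x^\circ\|)}\Big),\tag{8}$$
where
$$Z_0=H!\,M!\,e^{-M\lambda}\lambda^{n_h}(2\pi H)^{-1/2}\prod_R\varphi_a!\,a!^{\varphi_a}.$$
The main term comes from $h=l=0$. By (2), it is at most $Ce^{-c(|j'|+\|x^\circ\|)}$.

On the other hand, $x^*$ with $K$ atoms of size $\lambda$ and continuous mass $H$ attains $Z_0(G_j^u(x^*)-o(1))$. Using $\Theta\le\sqrt{2\pi H}$ in (8) gives $|j'|+\|x^\circ\|=O(\lambda)$. Since $|x|=n$, the mass outside the large atoms is at least $H-\lambda^{O(1)}$, and so is $V$. Thus $\Theta\le1+o(1)$. Now (8) bounds $|j'|+\|x^\circ\|$, and gives $G_{j'}^u(x^\circ)\ge G_j^u(x^*)-o(1)$. By Lemma 7, $K'=K$ and $x^\circ$ approaches $x^*$.

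It remains to equalize the large atoms, which we do by an averaged form of [5, Lemma 1]. By (7), $\mathbb Ei'=O(1)$, so
$$\sum_{\rm large}(\lambda-x_k)\le\lambda(K-\varphi_\lambda+\mathbb Ei')\le\lambda^{O(1)}.$$
Swapping the symbols of two large atoms changes the weight of an assignment by a factor of at most $e^{\lambda/9}$. Hence each $\lambda-x_k=\mathbb E(\lambda-\mu_k)$ is at most $e^{-\lambda/2}$, and $\mathbb E(\mu_k-\mu_{k'})^2=o(1)$. If $x_k>x_{k'}$, pairing each assignment with its swap and using $\tanh v\le v$ gives
$$x_k-x_{k'}\le\tfrac12\mathbb E(\mu_k-\mu_{k'})^2\log(x_k/x_{k'})=o(x_k-x_{k'}),$$
a contradiction. So the large atoms all equal $\lambda-O(\lambda^C/K)$. After rescaling them to $\lambda$, we have $s_1=H+O(\lambda^C)$, and $\tau\to0$. ■

### E. Exact tuning with integer counts

We now include $s_1$ among the coordinates $\xi$, with base value $p$. We seek an admissible pattern and a rational $p$ for which
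$$\mathcal J(\Phi_\psi)=(0,\Pi_H),\qquad\Pi_H(s)=\Pi(s_2/H^2,\dots,s_t/H^t).\tag{9}$$
The number $c_0$ of equations is independent of $N$. The method is an elementary form of strong approximation.

Let $Y=\prod y_i$, let $\lambda$ be a power of $Y$, and let $\mathbf N=(1,\dots,1,N,\dots,N)$ count the atoms of $x^*$. For multi-indices $0\ne k\le\mathbf N$ put $\rho_k=\prod(y_i/\lambda)^{k_i}$. For large $\lambda$ these numbers are distinct, and $1/\rho_k$ is an integer multiple of $\lambda/Y$.

The *statistics* of a polynomial $S=\sum S_a\rho^a$ are
$$\sigma_{k,l}=\sum_aS_aa^l\rho_k^a,\qquad0\le l<2t.$$
Its *data* are its statistics together with $S(1)$ and $S'(1)$. Two polynomials have the same data exactly when they differ by a multiple of
$$\Omega=(1-\rho)^2\prod_k(1-\rho/\rho_k)^{2t}\in\mathbb Z[\rho].$$
By Hermite interpolation, there is a positive integer $d_1$ such that $d_1$ times any unit vector is the data of an integer polynomial of degree below $\deg\Omega$. Both $d_1$ and the coefficient norm $\|\Omega\|_1$ are at most $\lambda^{C_1}$ for some integer $C_1$. Fix
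$$a_2=a_1+C_1+2,\qquad a_3=a_2+2t(T+t).$$

Displace $y_i$ to $y_ie^{\theta_i}$, and let $\mathcal A$ be the algebra of jets in $(\theta,s_1-p,s)$. Let $\sigma$ be the statistics of $\sum_{a>a_0}\varphi_a\rho^a$. Define $F_k\in\mathcal A$, for $k\le\mathbf N$, by
$$\sum_kF_kw^k=F^0(w)\exp\Big(\sum_kc_kw^k\sum_l\sigma_{k,l}\frac{(k\cdot\theta)^l}{l!}\Big),\qquad c_k=\frac{(-1)^{|k|-1}(|k|-1)!}{k!},\tag{10}$$
where
$$F^0(w)=\sum_\nu\omega_\nu\Big(1+\sum_iw_i\Big)^{h_\nu}\prod_{a\in R\cup\{1\}}\Big(1+\sum_iw_i(y_ie^{\theta_i}/\lambda)^a\Big)^{\varphi_a-\nu_a},$$
$$\omega_\nu=\frac{(\lambda/s_1)^H}{h_\nu!}\prod_{a\le t}\frac{(\varphi_a)_{\nu_a}}{\lambda^{a\nu_a}}\cdot[z^\nu]\exp\sum_{a\le t}s_a\Lambda_a(z).$$
The sum is over $\nu=(\nu_1,\dots,\nu_t)\le\varphi$ with $h_\nu=h_0+|\nu|-H\ge0$, and $\nu_a=0$ for $a>t$.

In this formula $\nu$ counts the symbols placed on the small atoms and the continuous part, and $h_\nu$ other atoms stay empty. The exponential in (10) is $\prod_{a>a_0}(1+\sum_iw_i(y_ie^{\theta_i}/\lambda)^a)^{\varphi_a}$. Thus $\mathbf N!\,F_{\mathbf N}$ sums over the ways to give each atom of $x^*$ a remaining symbol or one of $h_\nu$ labelled blanks. The $K$ items left over fill the large atoms in $K!$ ways. Consequently, as jets,
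$$\Phi_\psi=\log F_{\mathbf N}+H\log s_1-n\log\Big(K\lambda+s_1+\sum\mathbf N_iy_ie^{\theta_i}\Big)+\text{const}.\tag{11}$$
The polynomial $F^0$ has degree at most $|\mathbf N|-j$ in $w$. Its coefficients are fixed rational polynomials in $\lambda^{\pm1}$, $H$ and $1/p$.

We regard the statistics as independent variables. Call $\sigma$ *$L$-spanning* if the $F_k$ with $|k|\le L$ span $\mathcal A$. This depends only on the statistics with $|k|\le L$.

**Lemma 9:** There are $L_0<L_1<\cdots$, independent of $N$ and $\lambda$, such that for each $i$, large $N$ and $\lambda$, and $p>0$, any values of the statistics with $|k|\le L_i$ extend to an $L_{i+1}$-spanning $\sigma$. This holds over $\mathbb C$. If $p$ is rational and $p,H$ have height $e^{O(\lambda)}$, it also holds modulo every prime not dividing some positive integer $d_0=e^{O(\lambda)}$.

**Proof:** Let $L_0=2t^3$. Call $k$ *basic* if $|k|\le L_0$ and $k$ is supported on the last $t$ coordinates. We first show that at $\theta=0$ the $F_k$ with $k$ basic span the jets in $(s_1,s)$. The exponential in (10) is then a scalar series with constant term 1, so it suffices to treat $F^0$.

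The coefficient of $w^k$ multiplying $\omega_\nu$ is a polynomial in $\nu$ with leading form
$$\frac1{k!}\prod_{i>T}\Big(\sum_a\nu_a\big(1-(y_i/\lambda)^a\big)\Big)^{k_i}.$$
The $t$ linear forms here are independent, by Vandermonde. So the span contains $\sum\chi(\nu)\omega_\nu$ for every polynomial $\chi$ of degree at most $L_0$.

Discard the invertible factor $(\lambda/s_1)^H$. A nonzero functional on jets is a differential operator $E(\partial)$. It sends $\omega_\nu$ to a positive multiple of
$$[z^\nu]E(\Lambda(z))e^{pz_1}=\chi_0(\nu)\,p^{\nu_1}/\nu_1!.$$
The polynomial $E(\Lambda(z))$ is nonzero and has degree at most $2t^2$. Hence $\chi_0$ vanishes unless $\nu_2,\dots,\nu_t\le2t^2$, and for some such values it is a nonzero polynomial in $\nu_1$ of degree at most $2t^2$. Let $\chi$ be this polynomial times the Lagrange indicator of these values. Since $\nu_1$ takes more than $h_0$ values, the functional is positive on $\sum\chi\omega_\nu$. This proves the claim. By induction on the order in $\theta$, the basic $F_k$ generate $\mathcal A$ as a module over the jets in $\theta$.

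Write $\theta'$ for the last $t$ coordinates of $\theta$. Choose finitely many positive integer vectors $k^{(m)}\in\mathbb Z^t$ and vectors $b^{(m)}\in\mathbb Z^T$ such that:

- each $k^{(m)}$ is the unique minimizer among them of a linear functional with positive coefficients;
- the jets of $E_m=\prod_{i\le T}\exp\big(b_i^{(m)}(\theta_i+k^{(m)}\cdot\theta')\big)$ form a basis of the jets in $\theta$.

The first condition holds near distinct points of the surface $\prod k_i=1$. The second holds generically, since the exponents are Zariski dense. Both survive a common scaling of the $k^{(m)}$. Scale them so that $|k^{(m)}|>L_i$, and so that the gap of each functional exceeds its values on basic indices.

For each $m$ and each $i'\le T$, take $k=(\mathbf e_{i'},k^{(m)})$ and set $\sigma_{k,l}=X(b_{i'}^{(m)})^l/c_k$. Set all other new statistics to zero. If $k'$ is basic and $k=(1,\dots,1,Tk^{(m)})+k'$, then $F_k$ has degree at most $T$ in $X$. By the gap condition, its coefficient of $X^T$ is $E_mF_{k'}$. These coefficients span $\mathcal A$, so some maximal minor is a nonzero polynomial in $X$. Choose $X$ outside its roots, and $L_{i+1}$ above all indices used.

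The argument works modulo any prime that exceeds the degree in $X$ and divides none of the finitely many denominators and nonzero determinants used. ■

**Lemma 10:** Let the model have sufficiently large $N$, and fix $\delta>0$. For every large power $\lambda$ of $Y$ and every target of height at most $e^\lambda$, some $\delta$-admissible pattern and rational $p$ with $|p-H|<\delta\sqrt H$ satisfy (9).

**Proof:** Put $L=L_{c_0+1}$ and $L'=L_{c_0+2}$. A maximal minor of the matrix $(F_k)_{|k|\le L}$ is a polynomial of degree at most $b_0=L\dim\mathcal A$ in the $b_1$ statistics with $|k|\le L$. Let
$$S_0=2b_0(1+\rho+\dots+\rho^{b_1+1}).$$
None of this depends on $N$, so we may assume $N>2L'$ and $j>S_0(1)$.

Choose integers $M=e^\lambda\lambda^{-a_0}+O(d_1)$ and $n_h=\lambda M-\lambda^{a_3+2}+O(d_1)$, congruent modulo $d_1$ to $S_0(1)$ and $S_0'(1)$. This fixes $K$, $H$ and $n$.

*Step 1: a real solution.* By Hermite interpolation, choose $u'$ within $\delta/2$ of $u$, with the same jets at the $y_i$ and with positive coefficients in all degrees $a_0<a\le a_3$. Set:

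- $\varphi_a=\lfloor\kappa\lambda^au_a'\rfloor$ for $a_0<a<a_2$;
- $\varphi_a=\kappa\lambda^au_a''$ for $a_2\le a\le a_3$, with $u_a''$ real and near $u_a'$;
- $\varphi_a=\lambda^{C_1+1}$ for $a_3<a\le\lambda-2$.

Let $M$ and $n_h$ determine the real numbers $\varphi_{\lambda-1}\sim\lambda^{a_3+2}$ and $\varphi_\lambda$.

For jets the sum in Lemma 8(a) is finite, so the convergence there holds also for these counts, analytically in $u''$. Moreover $\Pi_H\to0$. By Lemma 7(5), the limit of $\mathcal J$ is a submersion of $u''$ and $(p-H)/\sqrt H$. Hence (9) has a real solution with $u''\to u'$ and $p=H+o(\sqrt H)$. Call its heavy polynomial $S_{\rm real}$.

*Step 2: a nonzero minor.* Near this solution, the solutions $(\sigma,p)$ of (9) form a manifold of codimension $c_0$. Each application of Lemma 9 raises the codimension of the non-spanning set by at least one. So the points that are not $L$-spanning have codimension greater than $c_0$. Therefore a rational box of side $2^{-\lambda}$ around our solution contains a solution $(\sigma^1,p^1)$ at which a maximal minor $\Delta$ is nonzero.

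We may take $|\Delta(\sigma^1,p^1)|\ge e^{-O(\lambda)}$. Indeed, the supremum of $|\Delta|$ over the solutions in the box is defined by a formula of bounded size, with rational parameters of height $e^{O(\lambda)}$. By quantifier elimination [15], it is a nonzero root of a nonzero polynomial of bounded degree and height $e^{O(\lambda)}$.

Below, *close* means within $e^{-C'\lambda}$, for a sufficiently large constant $C'$. All rational numbers chosen have height $e^{O(\lambda)}$.

Choose a rational $p$ close to $p^1$. Choose a rational jet $F^\sharp$, close to $F_{\mathbf N}(\sigma^1,p^1)$, that satisfies (9) when substituted in (11). To do so, round the coefficients of $\Phi_\psi$ that involve $\xi$, keeping the gradient zero. Equation (9) then determines the coefficients involving only $s$ as rational functions of these, and (11) gives $F^\sharp$. Every positive multiple of $F^\sharp$ also satisfies (9).

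*Step 3: an integral zero.* Consider $S^\flat=S_0+(1-\rho)^2E$ with $\deg E<b_1$. The map from $E$ to the statistics with $|k|\le L$ is an affine bijection. So some $E$ with coefficients in $\{0,\dots,b_0\}$ gives statistics $\sigma^\flat$ with $\Delta(\sigma^\flat,p)\ne0$.

The coefficients of $S^\flat$ are nonnegative integers with sum below $j$. Its exponential in (10) is therefore a polynomial of degree below $j$, and
$$F_{\mathbf N}(\sigma^\flat)=0.$$

*Step 4: congruences.* Let $\mathcal O=\mathbb Z[1/Y]$. Let $d=e^{O(\lambda)}$ be a multiple of $d_0$, $d_1$, $(2t+|\mathbf N|)!$, the denominators in $F^0$, and the numerator of $\Delta(\sigma^\flat)$.

Split $\sigma$ into the variables $v_k=\sigma_{\mathbf N-k,0}$, $|k|\le L'$, and the rest, $\sigma'$. Since $|\mathbf N|>2L'$, the equation $F_{\mathbf N}(\sigma)=\vartheta F^\sharp$, for a scalar $\vartheta$, is linear in $v$:
$$\sum_{|k|\le L'}c_{\mathbf N-k}(v_k-v_k^\flat)F_k(\sigma')=\vartheta F^\sharp-F_{\mathbf N}(\sigma',v^\flat).\tag{12}$$

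Cosets of nonzero ideals of $\mathcal O$ are dense in $\mathbb R$. For a large constant $b$, choose $\vartheta$ close to 1 such that $\vartheta F^\sharp$ has coefficients in $d^b\mathcal O$. Choose the entries of $\sigma'$ in $\mathcal O$, close to those of $\sigma^1$ and congruent to those of $\sigma^\flat$ modulo $d^b$, in the following order. First fix the entries with $|k|\le L$, and with them $\Delta(\sigma')\ne0$. Then, by Lemma 9 and the Chinese remainder theorem, choose the others so that $\sigma'$ is $L'$-spanning modulo every prime that divides the numerator of $\Delta(\sigma')$ but not $dY$.

At every prime not dividing $dY$, the matrix of (12) is now surjective and the right side is integral. At a prime dividing $d$ but not $Y$, the minor $\Delta(\sigma')$ has the same valuation as $\Delta(\sigma^\flat)$. By Step 3, the right side is divisible there by $d^{\,b-O(1)}$. Cramer's rule then gives a local solution with $v-v^\flat$ divisible by $d$.

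A linear system over the principal ideal domain $\mathcal O$ that is solvable at every prime is solvable. Hence (12) has a solution with $v-v^\flat$ in $d\mathcal O$. Its height can be taken $e^{O(\lambda)}$, since the system has bounded size.

We may shift the unknowns outside the minor by any elements of $d^b\Delta(\sigma')\mathcal O$, compensating with those inside it. Bring the former close to their values in $\sigma^1$. Cramer's rule and $|\Delta|\ge e^{-O(\lambda)}$ then bring the latter within $2^{-\lambda}$ of theirs. We have found a solution $\sigma$ of (9), within $2^{-\lambda}$ of $\sigma^1$, with $\sigma-\sigma^\flat$ in $d\mathcal O$.

*Step 5: rounding.* The desired data $(\sigma,M,n_h)$ belong to an integer polynomial $S_1$ of degree at most $\lambda$. To see this, multiply the interpolating polynomials for the point $\rho_k$ by $\rho^A$. Their integer combinations realize all statistics in $d_1\rho_k^A\mathbb Z$ at $\rho_k$, with zero data elsewhere. Some $A=O(\lambda/\log\lambda)$ covers every denominator in $(\sigma-\sigma^\flat)/d_1$. The data at 1 differ from those of $S^\flat$ by multiples of $d_1$.

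The same data belong to a real polynomial $S_2$ that differs from $S_{\rm real}$ by $o(1)$, and only in degrees $a_2,\dots,a_2+\deg\Omega$. Write $S_1-S_2=\Omega E$. Since $\Omega(0)=1$, the coefficients of $E$ below degree $a_2$ are integers. Rounding coefficientwise, put
$$S=S_1-\Omega\lfloor E\rfloor=S_2+\Omega(E-\lfloor E\rfloor).$$
This integer polynomial has the desired data. It agrees with $S_{\rm real}$ below degree $a_2$, and differs from it by at most $\lambda^{C_1}+1$ elsewhere. Its coefficients are therefore nonnegative, and are the heavy counts of a $\delta$-admissible pattern. ■

### F. Realizing the target

**Proof of Lemma 6:** Fix a model, a small $\delta$, and a large $\lambda_0$. Consider any $\delta$-admissible pattern with $\lambda\ge\lambda_0$ and any $p$ with $|p-H|<\delta\sqrt H$ that satisfy (9). Let $P^*$ be proportional to $x^*$ together with $K$ atoms of size $\lambda$ and continuous mass $p$. Its continuous part is at least $1-2/B$.

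By Lemma 8(a) and Cauchy's estimates, $\Phi_\psi$ inherits the strict conditions of Lemma 7(4). Its Hessian in $\xi$ is negative definite, its derivative in $s_{t+1}$ is negative, and the part of degree $2t$ of $\Phi_\psi^{\rm red}$ is negative definite. By (1) and (9), on a fixed neighborhood,
$$\Phi_\psi-\log P^*(\overline\psi)\le\Pi_H(s)-c\big(|\xi-\xi(s)|^2+|s|^{2t}+s_{t+1}\big).$$
By Lemma 8(b), every PML distribution lies in this neighborhood. So it either equals $P^*$ or has $\Pi_H(s)>0$. The total mass is $\alpha H$ with $\alpha=1+1/B+o(1)$, which proves (a).

For (b), take the small atoms to be $Hx^{(\ell)}$, and take $\xi=\xi(s)$. Their mass is below $s_1$, so this is a configuration. As $\ell\to\infty$, we have $s=O(1/\ell)$ and the tail is $O(\ell^{-t})$. Thus for large $\ell$,
$$\Phi_\psi-\log P^*(\overline\psi)=\Pi(s(x^{(\ell)}))+O(\ell^{-t})>0.$$

The algorithm stores finitely many constants, depending only on $t$ and $B$: the integer parameters above, $\delta$, $\lambda_0$, and a rational approximation of $u$. It takes the least power $\lambda\ge\lambda_0$ of $Y$ for which $e^\lambda$ exceeds the height of $\Pi$. It then searches for a pattern and a rational $p$ as above. Equation (9) is checked in rational arithmetic, and the inequalities by approximation. Lemma 10, applied with $\delta/2$, shows that the search succeeds. The pattern has length $e^{O(\lambda)}$, which is polynomial in the height of $\Pi$. ■
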